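# Square-Root Local Peculiarity Factor and the Detection of a Sparsely Corrupted Record

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The local peculiarity factor (LPF) scores a record by adding up, attribute by attribute, its conceptual distances to its $k$ nearest neighbors. Its existing theory concerns one attribute and does not say which distance should be added. We answer this question for $n$ records with $m$ independent attributes in $[0,1]$ and one outlier, which is corrupted in a random set of attributes. The regular laws are arbitrary. The corrupting laws have densities that are nearly constant on $K$ cells, with $K$ unknown. We prove that the square-root distance with $k=\lceil n\log n/m\rceil$ finds the outlier at a signal strength that is minimax up to an absolute constant, provided that $n\ge16$, $2\le K\le n/k$, and at most $\sqrt{m\log n}$ attributes are corrupted on average. A conceptual distance has this guarantee if and only if it is comparable to the square root. For normal attributes with a common variance and $n$ polynomial in $m$, we find the exact detection boundary of the LPF for every power distance and every polynomial order of $k$. Only the square root, with $k$ of the above polynomial order, gives the whole of the best boundary. For $n\ge m$ this is the Ingster–Donoho–Jin boundary.

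**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data mining; G.3 [Probability and Statistics]: Nonparametric statistics

**General Terms:** Algorithms, Theory

**Keywords:** local peculiarity factor, conceptual distance, outlier detection, sparse mixture, detection boundary

## 1. INTRODUCTION

A record in a wide table may be abnormal in only a few attributes, and only mildly so in each. To find it, one has to combine many weak pieces of evidence without knowing how the attributes are distributed. The LPF of Yang, Zhong, Yao and Wang [13] is a simple way to do so. It measures the isolation of each entry within its own column and adds the results along each row.

The method depends on a conceptual distance, usually $|x-y|^\alpha$, and on a number $k$ of neighbors. In [13] the default exponent of the peculiarity factor is $\alpha=0.5$, most experiments use $\alpha=1$, and $k$ is chosen from the expected number of density peaks. The theorems there concern how the LPF orders the values of a single attribute. They are stated for all conceptual distances, so they cannot favor one. Once the attributes are added, however, the sizes of the scores matter as well as their order. Which distance should then be used, and how good is the resulting detector?

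Two lines of earlier work are close to this question. The first studies nearest neighbor scores. Up to normalization, the attribute LPF is a one-dimensional case of the distance to a measure [2]. Gu, Akoglu and Rinaldo [7] analyzed that function as an anomaly score, with neighbors taken in the full space.

The second line is sparse mixture detection. Ingster [8] and Donoho and Jin [4] found the detection boundary for normal data, and higher criticism attains it [4]. Cai and Wu [1], Ditzhaus [3] and Kotekal [9] treated general mixtures, with a known null law and asymptotic conditions on the likelihood ratio. Walther [12] replaced the maximum over thresholds by an average. Fang et al. [5] showed that heavy-tailed sums of $p$-values attain the very sparse part of the normal boundary. Stoepker, Castro and Arias-Castro [11] allow each attribute its own unknown law, as we do. Their statistic uses the mean rank of a record, and its sparsity concerns the records. Corrupting $o(\sqrt m)$ attributes moves a mean rank by less than its standard deviation.

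In this paper we show that the square root is the right distance for one outlier among independent attributes. With it, the LPF attains a finite-sample minimax rate, in the range given in Section 2.2. The regular laws may be unknown, multimodal and different from column to column, and there may be far fewer records than attributes. To our knowledge, the results above do not cover this setting for any method. We also prove a converse over the whole class of conceptual distances of [13], and determine the exact loss caused by other parameters on normal data.

Section 2 gives the model, the guarantee, the lower bounds and the converse. Section 3 treats normal attributes, and Section 4 concludes. All proofs are in the Appendix.

## 2. SQUARE-ROOT LOCAL PECULIARITY FACTOR

The data form a table $(Z_{ij})$ with $n\ge3$ records, $m\ge2\log n$ attributes and entries in $[0,1]$. Logarithms are natural. A *conceptual distance* is $\phi(|x-y|)$, where $\phi$ is continuous and strictly increasing. An increasing affine change of $\phi$ does not affect any ranking, so we take $\phi(0)=0$ and $\phi(1)=1$. For $1\le k\le n-1$ we write $c=k/n$.

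### 2.1 The Score and the Outlier Model

**Definition 1.** ([13], with unit weights) *Let $d_{ij}^{(1)}\le\dots\le d_{ij}^{(n-1)}$ be the distances from $Z_{ij}$ to the other entries of column $j$. The attribute LPF and the record LPF are*
$$L_{ij}=\frac1k\sum_{s=1}^k\phi\big(d_{ij}^{(s)}\big),\qquad S_i=\sum_{j=1}^mL_{ij}.$$

The factor $1/k$ is only a normalization. The choice $k=n-1$ gives the additive peculiarity factor (PF) of [13].

**Definition 2.** *An instance consists of laws $P_j,Q_j$ and rates $\varepsilon_j\in[0,1]$, $1\le j\le m$. One record $i^*$, chosen uniformly, is the outlier, and the others are regular. Given $i^*$, all entries are independent. A regular entry in column $j$ has law $P_j$. With probability $\varepsilon_j$ the entry $Z_{i^*j}$ is corrupted and has law $Q_j$; otherwise it has law $P_j$. The LPF succeeds if $S_{i^*}>S_i$ for every $i\ne i^*$.*

Thus success means that the LPF-Outlier algorithm of [13] ranks the outlier first.

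**Definition 3.** *Divide $[0,1]$ into $K$ intervals $I_1,\dots,I_K$ of equal length, called cells. A law is $K$-regular if it has a density whose supremum on each cell is at most three times its infimum there. The strength of attribute $j$ is*
$$T_j=\varepsilon_j\left(\sum_{b=1}^K\frac{Q_j(I_b)^2}{P_j(I_b)+c}\right)^{1/2}.$$

The strength is large when corrupted values fall in cells that regular values seldom visit. These cells need not lie in the tails.

**Example 1.** *Every histogram density on the $K$ cells is $K$-regular. Next take any mixture of unit-variance normal laws with means in $[-R,R]$, and condition it on $[-R,R]$. Its log-density has slope at most $2R$ in absolute value. After rescaling to $[0,1]$ it is therefore $K$-regular with $K=\lceil4R^2\rceil$. This covers the two-peak example of [13], with corrupted values between the peaks or beyond them.*

### 2.2 The Guarantee and Its Limits

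Put $k^*=\lceil n\log n/m\rceil$.

**Theorem 1.** *Let $\phi(t)=\sqrt t$ and $k\ge k^*$. Let the $P_j$ be arbitrary and the $Q_j$ be $K$-regular. If*
$$\sum_{j=1}^mT_j\ \ge\ C\sqrt K\left(\sqrt{m\log n}+\sum_{j=1}^m\varepsilon_j\right)\tag{1}$$
*with $C=10^4$, then the LPF succeeds with probability at least $1-1/n$.*

The algorithm does not use $K$, so the theorem holds at every resolution at which the $Q_j$ are regular. The constant is not optimized. Since $T_j$ decreases with $k$, the best guarantee comes from $k^*$. This choice depends only on the shape of the table, whatever the number of peaks.

The following heuristic, which the proofs do not use, explains the exponent. With $\phi(t)=t^\alpha$, the attribute LPF at a point of density $p$ is roughly $(c/p)^\alpha$. Its second moment is then roughly $c^{2\alpha}\int p^{1-2\alpha}$, which is free of the unknown density exactly when $\alpha=1/2$. For smaller $\alpha$ the noise from dense regions dominates, and for larger $\alpha$ the noise from sparse regions does.

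When $\sum_j\varepsilon_j\le\sqrt{m\log n}$, Theorem 1 asks for a total strength of order $\sqrt{Km\log n}$. No rule can do with less in the worst case, even if it knows the regular laws.

**Theorem 2.** *Let $n\ge16$, $2\le K\le1/c$ and $w\in[c,1/K]$. There is a finite family of instances with $K$-regular laws, all having the same $P_j$ and the same rates*
$$\varepsilon_j=\tfrac15\sqrt{K(w+c)\log n/m}\ \le\ \sqrt{\log n/m},$$
*such that $\sum_jT_j=\frac15\sqrt{Km\log n}$ for every member. Every rule fails to identify $i^*$ with probability at least $1/2$ on some member.*

Theorems 1 and 2 give the minimax strength up to an absolute constant, including its dependence on $K$ and $\log n$. The free parameter $w$ shows that the lower bound holds over a range of sparsities.

We can also compare the LPF, instance by instance, with an oracle that knows all the laws. Write $\|T\|=(\sum_jT_j^2)^{1/2}$.

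**Theorem 3.** *Let all $P_j$ and $Q_j$ be $K$-regular, and consider any rule, which may depend on the instance.*

*(a) It identifies $i^*$ with probability at most $1/n+(3+\sqrt{2Kcm})\|T\|$.*

*(b) Let $k=1$, and replace each $P_j$ by $(1-1/n)P_j+U/n$, where $U$ is uniform on $[0,1]$. Then it identifies $i^*$ with probability at most $1/n+3\sqrt K\|T\|$, with $T$ computed before the replacement.*

Suppose that $k=k^*$, the $T_j$ are equal, and $\sum_j\varepsilon_j\le\sqrt{m\log n}$. The LPF succeeds once $\|T\|\ge2C\sqrt{K\log n}$. If $n\log n\ge m$, then $cm\le2\log n$, and by (a) the oracle needs $\|T\|$ of order at least $(K\log n)^{-1/2}$. The two requirements differ by a factor $O(K\log n)$. For the mixtures of Example 1 with $R^2=O(\log mn)$, this factor is polylogarithmic. If $n\log n<m$, part (b) gives the same comparison after about one stray value is allowed in each column.

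### 2.3 Other Conceptual Distances

The guarantee characterizes the square root.

**Theorem 4.** *For a conceptual distance $\phi$, the following are equivalent.*

*(i) There is a constant $C$ for which Theorem 1 holds with this $\phi$ and $k=k^*$, for all $n$, $m$ and $K$.*

*(ii) The ratio $\phi(t)/\sqrt t$ is bounded away from $0$ and $\infty$ on $(0,1]$.*

*If (ii) fails, then (i) already fails for $K=3$ and identically distributed attributes.*

In particular, $\alpha=1/2$ is the only power with the guarantee. Even an unbounded logarithmic modification of the square root loses it.

## 3. NORMAL ATTRIBUTES

We now measure the loss caused by other parameters in the standard model of sparse detection [4, 8]. Let $m\to\infty$ and take
$$P_j=N(\theta_j,1),\qquad Q_j=N\big(\theta_j+\sqrt{2r\log m},\,1\big),\qquad\varepsilon_j=m^{-\beta},$$
with arbitrary unknown means $\theta_j$. Use $\phi(t)=t^\alpha$ on $[0,\infty)$, and let
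$$n=m^{\gamma+o(1)},\qquad k/n=m^{-\kappa+o(1)}.$$
The parameters $r,\alpha,\gamma>0$, $\beta\in(1/2,1)$ and $\kappa\in[0,\gamma]$ are fixed.

### 3.1 The Boundary for Given Parameters

Define
$$\nu=\tfrac12\big(1-\min(1,2\alpha)\kappa\big)_+,\qquad s=\min_{0\le t\le\kappa}\Big\{\alpha(\kappa-t)+(\sqrt t-\sqrt r)_+^2\Big\},$$
and $B_{\alpha,\kappa}(r)=1-\nu-s$.

**Theorem 5.** *In this model, the success probability of the LPF tends to $1$ if $\beta<B_{\alpha,\kappa}(r)$, and to $0$ if $\beta>B_{\alpha,\kappa}(r)$.*

Table 1 lists some cases. A larger boundary means that sparser outliers can be found.

**Table 1: Boundaries of the LPF when $\gamma\ge1$.**

| Parameters | $B_{\alpha,\kappa}(r)$ |
|---|---|
| $\alpha=1/2$, $\kappa=1$ | $1/2+r$ for $r\le1/4$; $\ 1-(1-\sqrt r)_+^2$ for $r>1/4$ |
| $\alpha\ge1$, $\kappa=1$ | $1-(1-\sqrt r)_+^2$ |
| $\alpha<1/2$, $\kappa=1$ | $1/2+\alpha r/(1-\alpha)$ for $r\le(1-\alpha)^2$ |
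| any $\alpha$, $\kappa=0$ | $1/2$ |

The first row is the Ingster–Donoho–Jin boundary. The second is the boundary of the test based on the largest observation [4]. The last row includes the PF and every LPF with $k$ proportional to $n$. These fail for all $\beta>1/2$, however large the constant $r$ is.

### 3.2 The Best Parameters

The choice $k=k^*$ has exponent $\kappa^*=\min(\gamma,1)$. Put
$$B^*(r)=B_{1/2,\kappa^*}(r)=\begin{cases}\frac12+r,&r\le\kappa^*/4,\\[2pt]\frac{1+\kappa^*}2-(\sqrt{\kappa^*}-\sqrt r)_+^2,&r>\kappa^*/4.\end{cases}$$

**Theorem 6.** *Consider the model of this section.*

*(a) Always $B_{\alpha,\kappa}\le B^*$. If $(\alpha,\kappa)\ne(1/2,\kappa^*)$, the inequality is strict for some $r\in(0,\kappa^*/4)$.*

*(b) If $\gamma\ge1$ and $\beta>B^*(r)$, the success probability of every rule tends to $0$.*

*(c) If $\gamma<1$, the conclusion of (b) holds after each $P_j$ is mixed, with weight $1/n$, with a suitable uniform law. After this change, the square-root LPF with $k=k^*$ still succeeds with probability tending to $1$ for $\beta<B^*(r)$.*

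For $\gamma<1$ we claim optimality only in the sense of (c). A rule that knows the laws to be exactly normal has more information.

## 4. CONCLUSIONS

For one outlier among independent attributes, the addition of attribute scores singles out the conceptual distance. The square root attains the minimax strength in the range of Theorem 2, and only distances comparable to it have the guarantee of Theorem 1. On normal data with a common variance, the best boundary also fixes the polynomial order of $k$.

These results concern wide tables, and we report no experiments. They do not contradict the good performance of other parameters on the tables with few attributes in [13]. Dependent attributes, several outliers and heavy tails are not treated here.

## APPENDIX

When analyzing the LPF we take record 1 to be the outlier. Let $a_j$ be the mean of $L_{1j}$ given that $Z_{1j}$ is corrupted, and put $A=\sum_j\varepsilon_ja_j$. Note that $0\le L_{ij}\le1$. A $K$-regular law $F$ has density between $KF(I_b)/3$ and $3KF(I_b)$ on $I_b$.

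The first lemma is a one-dimensional form of the classical bounds on sums of nearest neighbor distances; see [10].

**Lemma 1.** *In every column, $\sum_id^{(k)}_{ij}\le2k$. Consequently $E\,d^{(k)}_{ij}\le3c$ for a regular record, conditionally on whether the column is corrupted. The same bound holds for the outlier in an uncorrupted column.*

*Proof.* Sort the column as $z_1\le\dots\le z_n$. For $i\le n-k$, the $k$th neighbor distance of $z_i$ is at most $z_{i+k}-z_i$. The sum of these differences counts each gap at most $k$ times, so it is at most $k$. Each of the other $k$ distances is at most $1$. Exchangeability gives the bound $2k/(n-1)\le3c$ on the mean. ■

Call $v$ *admissible* if $E\phi(X)^2\le v$ for every random $X\in[0,1]$ with $EX\le3c$. Then $EL_{ij}^2\le v$ in all the cases of Lemma 1. For $\phi(t)=t^\alpha$ we may take
$$v=(3c)^{\min(1,2\alpha)}.\tag{2}$$
This follows from $X^{2\alpha}\le X$ when $2\alpha\ge1$, and from Jensen's inequality otherwise.

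**Lemma 2.** *Let $W$ consist of $n-1$ independent draws from any law $P$. Let $Y$ be independent of $W$, with a $K$-regular law $F$. Let $L(Y)$ be the mean of $\phi$ over the $k$ smallest distances from $Y$ to $W$, and put*
$$\delta_b=\frac{c}{32K(P(I_b)+c)}.$$
*Then $\Pr\{Y\in I_b,\ L(Y)\ge\phi(\delta_b)/2\}\ge F(I_b)/12$. Hence $EL(Y)\ge\frac1{24}\sum_bF(I_b)\phi(\delta_b)$.*

*Proof.* Put $M=2n(P(I_b)+c)\ge2k$, so that $\delta_b=k/(16KM)\le1/(32K)$. By Markov's inequality, with probability at least $1/2$ the cell $I_b$ contains at most $M$ points of $W$. Fix such a $W$.

Let $N(y)$ count the points of $W$ that lie in $I_b$ and within $\delta_b$ of $y$. Then $\int N\le2\delta_bM=k/(8K)$, so $\{N>k/2\}$ has length at most $1/(4K)$. Remove from $I_b$ this set and the points within $\delta_b$ of its ends. What remains has length at least $1/(2K)$, and hence $F$-mass at least $F(I_b)/6$. For $y$ in it, at least $k/2$ of the $k$ nearest neighbors are farther than $\delta_b$. ■

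**Lemma 3.** *If $v$ is admissible and $A\ge2\sqrt v\sum_j\varepsilon_j$, with $A>0$, then the LPF fails with probability at most*
$$n\exp\left(-\frac{A^2}{16(mv+A)}\right).$$

*Proof.* Fix $i\ne1$. The variables $D_j=L_{1j}-L_{ij}$ are independent and lie in $[-1,1]$. Given that column $j$ is uncorrupted, $D_j$ has mean zero by exchangeability. Given that it is corrupted, the mean is at least $a_j-\sqrt v$. Thus $\sum_jED_j\ge A/2$. Also
$$ED_j^2\le EL_{1j}^2+EL_{ij}^2\le\varepsilon_ja_j+2v,$$
so the total variance $V$ is at most $A+2mv$. Bernstein's inequality bounds the probability of a downward deviation of size $u$ by $\exp(-u^2/(2V+4u/3))$. Take $u=A/2$ and sum over $i$. ■

**The Proof of Theorem 1:** Take $v=3c$. Since $24\sqrt{32}<136$, Lemma 2 gives
$$A\ge\frac{\sqrt{c/K}}{136}\sum_j\varepsilon_j\sum_b\frac{Q_j(I_b)}{\sqrt{P_j(I_b)+c}}\ge\frac{\sqrt{c/K}}{136}\sum_jT_j.$$
By (1),
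$$A\ge64\Big(\sqrt{mc\log n}+\sqrt c\sum_j\varepsilon_j\Big).$$
Hence Lemma 3 applies and $A^2\ge64mv\log n$. Since $k\ge k^*$ gives $mc\ge\log n$, also $A\ge64\log n$. Therefore $A^2/(16(mv+A))\ge2\log n$. ■

**The Proof of Theorem 2:** Put $J=\lfloor K/2\rfloor\ge K/3$. Let every $P_j$ be the histogram law $P$ that gives mass $w$ to each of the first $J$ cells and spreads the rest evenly over the others. Let each $Q_j$ be uniform on one of the first $J$ cells. With $\varepsilon$ the stated rate,
$$T_j=\varepsilon/\sqrt{w+c}=\tfrac15\sqrt{K\log n/m}.$$

Choose the cells of the $Q_j$ independently and uniformly. The entries of the outlier are then independent with law $(1-\varepsilon)P+\varepsilon\bar Q$, where $\bar Q$ is uniform on the first $J$ cells. We have $\chi^2(\bar Q\|P)\le1/(Jw)$. Since $\mathrm{KL}\le\chi^2$, for each value of $i^*$ the Kullback–Leibler divergence of the table from a table without an outlier is at most
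$$\frac{m\varepsilon^2}{Jw}\le\frac{3(w+c)}{25w}\log n\le\frac6{25}\log n.$$
This also bounds the mutual information $I$ between $i^*$ and the table. By Fano's inequality, the average success probability is at most
$$\frac{I+\log2}{\log n}\le\frac6{25}+\frac14<\frac12.\qquad■$$

**The Proof of Theorem 3:** Without an outlier, a rule guesses an independent uniform index with probability $1/n$. It therefore suffices to bound, for each value of $i^*$, the total variation distance from a table without an outlier. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. For $K$-regular laws $P,Q$ with densities $p,q$, we also have
$$\int_{I_b}\frac{q^2}p\le\frac{9\,Q(I_b)^2}{P(I_b)}\quad\text{if }P(I_b)>0.\tag{3}$$

(a) Let $H_j$ be the union of the cells with $P_j(I_b)\ge c$. By the Cauchy–Schwarz inequality, $\varepsilon_jQ_j(H_j^c)\le\sqrt{2Kc}\,T_j$. Replace $Q_j$ by $\tilde Q_j=Q_j|_{H_j}+Q_j(H_j^c)P_j$. This changes the law of the table by at most
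$$\sqrt{2Kc}\sum_jT_j\le\sqrt{2Kcm}\,\|T\|.$$
The density $d\tilde Q_j/dP_j$ is $1_{H_j}q_j/p_j$ plus a constant. By (3),
$$\varepsilon_j^2\chi^2(\tilde Q_j\|P_j)\le\varepsilon_j^2\int_{H_j}q_j^2/p_j\le18T_j^2.$$
The total divergence is at most $18\|T\|^2$, which contributes $3\|T\|$.

(b) The new laws $P_j'$ are $K$-regular and satisfy $P_j'(I_b)\ge(P_j(I_b)+1/n)/(2K)$. By (3), the total divergence is at most $18K\|T\|^2$. ■

**The Proof of Theorem 4:** Suppose that $b_1\sqrt t\le\phi(t)\le b_2\sqrt t$; necessarily $b_2\ge1$. The proof of Theorem 1 applies with $v=3b_2^2c$ and $C=10^4b_2/b_1$. This proves (i).

Conversely, assume (i) for $K=3$, and put $C'=2\sqrt3\,C$. Fix a large $n$ and laws $P,Q$ common to all attributes. Let $m\to\infty$, so that $k^*=1$. Put $a=a_j$ and
$$\tau^2=\sum_b\frac{Q(I_b)^2}{P(I_b)+1/n},\qquad\sigma^2=E(L_{1j}-L_{2j})^2,$$
where $\sigma$ is computed in an uncorrupted column. Assume $\sigma>0$. We claim that
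$$\tau\ge C'\quad\Longrightarrow\quad a\ge\tau\sigma/C'.\tag{4}$$

To see this, take $\varepsilon_j=\lambda/\sqrt m$ with $\lambda=C'\sqrt{\log n}/\tau$. Then (1) holds. The differences $L_{1j}-L_{2j}$ are bounded, independent and identically distributed. Their mean is at most $\lambda a/\sqrt m$, and their variance tends to $\sigma^2$. The central limit theorem gives
$$1-1/n\le\limsup_m\Pr\{S_1>S_2\}\le\Phi(\lambda a/\sigma),$$
where $\Phi$ is the standard normal distribution function. For large $n$ this forces $\lambda a/\sigma\ge\sqrt{\log n}$, which is (4).

We apply (4) twice, with $Q$ uniform on $[2/3,1]$.

*Upper bound on $\phi$.* Let $P$ have an atom of mass $1/2$ at $0$ and be otherwise uniform on $[0,1/3]$. Then $\tau=\sqrt n$. Consider the event that the first entry is farther than $1/n$ from all the others, while the second entry and at least one more equal $0$. Its probability has lower limit at least $e^{-3}/4>1/100$. Thus $\sigma\ge\phi(1/n)/10$ for large $n$. Since $a\le1$, (4) gives $\phi(1/n)\le10C'/\sqrt n$. By monotonicity, $\phi(t)\le b_2\sqrt t$ on $(0,1]$ for some $b_2$.

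*Lower bound on $\phi$.* Fix $w\in(0,1/2)$ with $(2w)^{-1/2}\ge C'$. Let $P$ be $wQ$, plus an atom of mass $1/n$ at $1/3$, plus the remaining mass at $0$. Then $\tau\ge C'$ for large $n$. Consider the event that the first entry alone equals $1/3$, while the second entry and at least one more equal $0$. Its probability is at least $1/(9n)$ for large $n$. Hence (4) gives
$$a\ge\sigma\ge\frac{\phi(1/3)}{3\sqrt n}.$$

Let $X$ be the nearest neighbor distance of a corrupted entry. Then $\Pr\{X>t\}\le(1-wt)^{n-1}$ for $0\le t\le1$, so $EX\le1/(wn)$. For $0<u\le n$,
$$a=E\phi(X)\le\phi(u/n)+\frac{b_2\,EX}{\sqrt{u/n}}\le\phi(u/n)+\frac{b_2}{w\sqrt{un}}.$$
For a sufficiently large fixed $u$, it follows that $\phi(u/n)\ge\phi(1/3)/(6\sqrt n)$ for all large $n$. Monotonicity gives $\phi(t)\ge b_1\sqrt t$ for some $b_1>0$. ■

**The Proof of Theorem 5:** Translating a column does not change its scores, so take $\theta_j=0$. Write $P,Q,\varepsilon,a$ for the common values of $P_j,Q_j,\varepsilon_j,a_j$. Put $x_t=\sqrt{2t\log m}$ and
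$$R=(1+\sqrt\gamma+\sqrt r)\sqrt{2\log m}.$$
With probability tending to $1$, all entries lie in $[-R,R]$. We may therefore condition $P$ and $Q$ on this interval and rescale it to $[0,1]$. All scores are multiplied by one factor $m^{o(1)}$. We name locations by their original coordinates.

By Example 1, both laws are $K$-regular with $K=O(\log m)$. Uniformly in $t$, the cell containing $x_t$ has
$$P\text{-mass }m^{-t+o(1)},\qquad Q\text{-mass }m^{-(\sqrt t-\sqrt r)^2+o(1)}.\tag{5}$$
At $-x_t$ the first estimate is unchanged, and the second is an upper bound.

*Step 1: success.* For $t\le\kappa$, apply Lemma 2 to the cell containing $x_{\max(t,r)}$. There $\delta_b\ge m^{-(\kappa-t)+o(1)}$. Optimizing over $t$ gives $a\ge m^{-s+o(1)}$, so $A\ge m^{1-\beta-s+o(1)}$. By (2), $1+\sqrt{mv}=m^{\nu+o(1)}$. Also $\sqrt v\,m\varepsilon\le\sqrt{mv}$, because $\beta>1/2$. If $\beta<B_{\alpha,\kappa}(r)$, then $A$ exceeds $1+\sqrt{mv}$ by a positive power of $m$. Lemma 3 proves success.

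From now on assume $\beta>B_{\alpha,\kappa}(r)$.

*Step 2: an upper bound on scores.* Fix $\eta>0$. Uniformly over locations $y=\pm x_t$, the score of $y$ against $n-1$ draws from $P$ satisfies
$$L(y)\le m^{-\alpha(\kappa-t)_++\eta},\tag{6}$$
except with probability smaller than every power of $1/m$.

This is trivial if the right side is at least $1$. Otherwise take the interval about $y$ of rescaled radius $m^{-(\kappa-t)+\eta/\alpha}$. By (5) and regularity, it contains on average at least $km^{\eta/\alpha+o(1)}$ sample points. By the Chernoff bound, it contains fewer than $k$ with probability at most $\exp(-m^{\eta/\alpha+o(1)})$. This proves (6).

Sum (6) over the cells, using (5), and let $\eta\to0$. Since
$$\alpha(\kappa-t)_++(\sqrt t-\sqrt r)^2\ge s\quad\text{for all }t\ge0,$$
we obtain $a\le m^{-s+o(1)}$.

*Step 3: comparison with a clean table.* Start with a table drawn entirely from $P$, with scores $L^\circ_{ij}$ and $S_i^\circ$. Obtain the actual table by replacing the corrupted entries of record 1. Let $G$ be the sum of $L_{1j}$ over the corrupted columns. For $i\ne1$, let $G_i=\sum_j(L^\circ_{ij}-L_{ij})_+$. Then
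$$S_1\le S_1^\circ+G,\qquad S_i\ge S_i^\circ-G_i,\qquad EG\le m^{1-\beta-s+o(1)}.$$

A new value $Y$ lowers the score of a regular entry only if it is strictly closer to that entry than its old $k$th neighbor. At most $k$ such entries lie on each side of $Y$, because all the others on that side lie between $Y$ and the farthest one. Each score falls by at most $1/k$. By exchangeability,
$$EG_i\le2m\varepsilon/(n-1)=m^{1-\beta-\gamma+o(1)}.$$
We have $1-\beta-s<\nu$ by assumption, and $1-\beta-\gamma<(1-\gamma)/2\le\nu$. So for some $\eta\in(0,1/4)$,
$$E(G+G_i)=o(m^{\nu-\eta}).\tag{7}$$

*Step 4: clean fluctuations.* Put $\sigma^2=E(L^\circ_{1j}-L^\circ_{2j})^2$. We show that
$$\sigma^2\ge m^{-\min(1,2\alpha)\kappa+o(1)}.\tag{8}$$

First let $\kappa>0$. Fix $t\in(0,\kappa)$, and let $I$ be the cell containing $x_t$. By Lemma 2 with $F=P$, with probability at least $P(I)/12$ the first entry lies in $I$ and has score at least $m^{-\alpha(\kappa-t)+o(1)}$. The event that the first entry lies in $I$ and the second lies outside $[-3,3]$ has probability at most $P(I)/24$. When the second entry lies in $[-3,3]$, (6) bounds its score by $m^{-\alpha\kappa+\alpha t/2}$, up to a negligible event. Hence
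$$\sigma^2\ge m^{-t-2\alpha(\kappa-t)+o(1)}.$$
Let $t\to0$ if $\alpha\le1/2$, and $t\to\kappa$ otherwise.

Now let $\kappa=0$, and work in the original units. Fix $t\in(0,1)$. The first entry exceeds $x_t$ with probability $m^{-t+o(1)}$. Independently, by Markov's inequality, the following both hold with probability at least $1/2$ for large $m$:

- fewer than $k/2$ of the other entries exceed $x_t/2$;
- the mean of $|Z_{2j}-Z_{lj}|^\alpha$ over $l\ge3$ is at most a constant depending on $\alpha$.

On these events $L^\circ_{1j}\ge(x_t/2)^\alpha/2\to\infty$. The score $L^\circ_{2j}$ is at most the mean over all $n-1$ other entries, which is bounded. Thus $\sigma^2\ge m^{-t+o(1)}$. Letting $t\to0$ proves (8).

*Step 5: failure when $\nu>0$.* By (8), $\sigma\sqrt m\ge m^{\nu+o(1)}$. The difference $S_1^\circ-S_i^\circ$ is a sum of $m$ independent, identically distributed, centered variables bounded by $1$. The Berry–Esseen theorem gives
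$$\Pr\{|S_1^\circ-S_i^\circ|\le m^{\nu-\eta}\}=O\left(\frac{m^{\nu-\eta}+1}{\sigma\sqrt m}\right)\to0.\tag{9}$$
Fix $J\ge2$. By exchangeability, with probability at least $1-1/J$ some $i\in\{2,\dots,J\}$ has $S_i^\circ\ge S_1^\circ$. Success then requires $0\le S_i^\circ-S_1^\circ\le G+G_i$. By (7) and (9), this has probability tending to $0$. The upper limit of the success probability is thus at most $1/J$, for every $J$.

*Step 6: failure when $\nu=0$.* Here $v\le m^{-1+o(1)}$. Fix $J$. For $u\le J$, let $i_u$ be the record with the smallest clean value in column $u$. With probability tending to $1$, all of the following hold:

- the first $J$ columns are uncorrupted;
- the indices $1,i_1,\dots,i_J$ are distinct;
- $\sum_{u\le J}L^\circ_{1u}\le m^{-1/4}$, by Lemma 1 and Markov's inequality;
- $L^\circ_{i_uu}\ge m^{-\eta/2}$ for every $u\le J$.

The last statement uses the standard fact that the gap between the two smallest of $n$ standard normal variables, multiplied by $\sqrt{2\log n}$, converges in law to an exponential variable.

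Condition on the first $J$ columns. The other columns are independent of them. With probability at least $1-1/(J+1)$, some $i_u$ has a clean total over the other columns at least as large as that of record 1. By the bounds leading to (7), the gain of record 1 and the losses of $i_1,\dots,i_J$ in these columns sum to at most $m^{-\eta}$, with probability tending to $1$. In that case
$$S_{i_u}-S_1\ge m^{-\eta/2}-m^{-1/4}-m^{-\eta}>0$$
for large $m$. Since $J$ is arbitrary, the success probability tends to $0$. ■

**The Proof of Theorem 6:** (a) Write
$$B_{\alpha,\kappa}(r)=\max_{0\le t\le\kappa}\{g(t)-(\sqrt t-\sqrt r)_+^2\},\qquad g(t)=1-\nu-\alpha(\kappa-t).$$
From the definition of $\nu$, we have $g(t)\le(1+\min(t,1))/2$ on $[0,\kappa]$. For $(\alpha,\kappa)=(1/2,\kappa^*)$, we have $g(t)=(1+t)/2$. Since $\kappa\le\gamma$, it follows that $B_{\alpha,\kappa}\le B^*$.

Next,
$$\frac{1+t}2-(\sqrt t-\sqrt r)_+^2\le\frac12+r,$$
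with equality only at $t=4r$. Suppose that $B_{\alpha,\kappa}=B^*$ on $(0,\kappa^*/4)$. Then $\kappa\ge\kappa^*$, and $g(t)=(1+t)/2$ on $(0,\kappa^*)$. Comparing slopes gives $\alpha=1/2$. Comparing constants gives $\nu=(1-\kappa)/2$, so $\kappa\le1$. Hence $\kappa=\kappa^*$.

(b) Use the reduction in the proof of Theorem 5, and take $k=k^*$. By (5),
$$\|T\|^2\le m^{1-2\beta+o(1)}\max_{t\ge0}m^{\min(t,\kappa^*)-2(\sqrt t-\sqrt r)^2}\le m^{2(B^*(r)-\beta)+o(1)}.$$
If $\gamma\ge1$, then $Kcm=m^{o(1)}$, and Theorem 3(a) applies.

(c) If $\gamma<1$, then $k^*=1$ for large $m$. Use the uniform law on $[\theta_j-R,\theta_j+R]$. The bound on $\|T\|$ and Theorem 3(b) show that the success probability of every rule tends to $0$ when $\beta>B^*(r)$. The change increases $P(I_b)+c$ by at most a factor $2$, and Lemmas 1–3 allow arbitrary regular laws. Step 1 of the proof of Theorem 5 therefore still gives success when $\beta<B^*(r)$. ■

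The ratio $Q(I)^2/P(I)$ behind Definition 3 is the usual signal-to-noise ratio of a count in higher criticism; compare the set-indexed form of Gao and Ma [6]. The divergence bounds for Theorems 2 and 3 follow the standard method of [1, 8].
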